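# Stale Attackers Can Be Harder than Clairvoyant Ones: Policy Regret Exponents 2/3 and 3/5 in Online Linear Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Liang, and Tizghadam proved dimension-free $O(\sqrt T)$ regret for online linear classification against malicious data generators that best respond to an outdated model. Their benchmark in this case is evaluated on the features provoked by the online classifier. We show that the guarantee cannot be extended to policy regret, where the benchmark faces the responses to itself. Consider two classes, the hinge loss, weak regularization, oblivious data, and a fixed feedback delay. For an observation lag $1\le\xi\le T^{1-\Omega(1)}$, the minimax policy regret in the worst dimension is $\xi^{1/3}T^{2/3}$ on the worst bounded convex feasible set, up to logarithmic factors. On the Frobenius ball it is $\xi^{2/5}T^{3/5}$, up to a factor $T^{o(1)}$. The same problems have regret $\tilde O(\sqrt T)$ against clairvoyant generators, so one round of lag changes the exponent. The lower bounds hold for all randomized classifiers and for every regularization weight below the convexity threshold. The upper bounds cover any fixed number of classes and any convex Lipschitz loss. They use a known lag, a known manipulation cost, and delayed disclosure of each generator's type, and they are not computationally efficient.**

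## I. Introduction

We study the limits of robust online classification in the model of Li, Liang, and Tizghadam [1]. A classifier deploys a linear model in each of $T$ rounds and receives each true label $\tau$ rounds late. Some data generators are malicious. They pay a quadratic cost to alter their features, in best response to the model deployed $\xi$ rounds earlier. A generator is *clairvoyant* if $\xi=0$ and *non-clairvoyant* otherwise. In network flow classification, for example, $\xi$ is the time an application needs to reverse engineer the rule that assigns priorities.

Both cases have regret $O(\sqrt{(\tau+1)T})$ in [1], with no explicit dependence on $\xi$ or on the number of features $M$. However, the two analyses use different benchmarks. In the clairvoyant case, a static model is charged for the manipulation that it would itself induce, and this cost is assumed to be convex. In the non-clairvoyant case, a static model is evaluated on features that were manipulated against other models. The first benchmark measures what deploying the static model would actually cost. It defines the Stackelberg regret [2], or *policy regret* [3].

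Clairvoyance is presented in [1] as the worst case for the classifier. One might therefore expect a $\sqrt T$ bound on policy regret to extend to every lag. We show that it does not. A lag makes each change of model costly, and without convexity the classifier cannot avoid this cost by taking small steps. Our contributions are as follows.

- For two classes and weak regularization, we construct a convex feasible set that forces policy regret $\Omega(\min\{M^{1/4}\sqrt{\xi T},\,\xi^{1/3}T^{2/3}\})-\xi$. This holds for both the hinge loss and the cross-entropy loss (Theorem 1).
- For two classes, weak regularization, and the hinge loss, the Frobenius ball already forces policy regret $\xi^{2/5}T^{3/5-o(1)}-\xi$ in a suitable dimension (Theorem 2). The construction uses hinge losses to run the local decoder of an error-correcting code.
- We prove upper bounds with the same exponents when the classifier knows $\xi$ and has the side information of the algorithm `ROLC-C` of [1] (Theorems 3 and 4). For $\xi=0$ they give $\tilde O(\sqrt{(\tau+1)T})$, which separates the two kinds of generators.

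Table I summarizes the results for the hinge loss. Here $\gamma_c$ is the regularization weight and $\gamma_g$ is the weight of the manipulation cost.

**TABLE I: Policy Regret in the Worst Dimension** (binary setting of Sec. III-C, hinge loss, $\xi\le T^{1-\Omega(1)}$)

| Lag | Weights | Feasible set | Regret | Tight up to |
|---|---|---|---|---|
| $\xi=0$ | $\gamma_c\gamma_g<1$ | ball or worst convex set | $\sqrt{(\tau+1)T}$ | logarithms |
| $\xi\ge1$ | $\gamma_c\gamma_g<1$ | ball | $\sqrt{(\tau+1)T}+\xi^{2/5}T^{3/5}$ | $T^{o(1)}$ |
| $\xi\ge1$ | $\gamma_c\gamma_g<1$ | worst convex set | $\sqrt{(\tau+1)T}+\xi^{1/3}T^{2/3}$ | logarithms |
| any | $\gamma_c\gamma_g\ge1$ | any | $O(\sqrt{(\tau+\xi+1)T})$ | standard upper bound only |

Sec. II reviews earlier work and Sec. III defines the problem. We prove the lower bounds in Sec. IV and the upper bounds in Sec. V. Sec. VI draws the consequences for the algorithms of [1], and Sec. VII concludes.

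## II. Related Work

### A. Strategic Classification

Stackelberg models of feature manipulation were developed by Brückner and Scheffer [4] and Hardt et al. [5]. Dong et al. [2] bounded Stackelberg regret when only negative agents manipulate, under conditions that make the costs convex. Chen et al. [6] showed that external and Stackelberg regret can be incompatible. In these works, agents respond to the current classifier.

Closest to our question, Shao et al. [7] considered agents who respond to a weighted average of past classifiers, and showed that this can hurt the learner. Their results concern deterministic learners, realizable data, and manipulation graphs. The mistake bound grows by a factor that depends on the in-degree or the discount factor. We consider randomized learners with unrestricted labels, and we obtain a change in the exponent of $T$.

### B. Online Learning with Memory

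Convex losses with bounded memory admit $O(\sqrt T)$ policy regret [8]. Without convexity, algorithms for experts with switching costs [9], [10] can be run on a net of models, which gives $\tilde O(\sqrt{MT})$ for fixed delays. Mini-batching [3] is the usual source of $T^{2/3}$ upper bounds. Bhatia and Sridharan [11] bounded policy regret through sequential complexity and stability, with lower bounds for specially constructed problems. The $T^{2/3}$ lower bounds of [12], [13] depend on losses that the learner cannot observe. Ours hold even if each sample is fully disclosed after its round.

We borrow several tools. Blocks of random signs are standard in lower bounds for switching and delay [9], [14]. The local decoder of Reed–Muller codes is classical [15]. Feldman [16] used codes to build hard convex losses, and Briët et al. [17] connected locally decodable codes to deviations of smooth functions. Our upper bounds use sequential symmetrization and chaining [18], perceptron-based covers [19], and posterior sampling combined with minimax duality [20], [21].

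## III. System Model and Problem Formulation

### A. Classification and Manipulation

A sample is $z_t=(x_t,y_t,o_t)$. It has features $x_t\in\mathbb R^M$ with $\|x_t\|\le X$, a label $y_t$ from $K$ classes, and a type $o_t$, which is $1$ for a normal generator and $0$ for a malicious one. The data are *oblivious*: the sequence is fixed before the classifier draws its random bits.

In round $t$, the classifier commits to a model $A_t$ in a compact convex set $\mathcal H$ contained in the ball
$$\mathcal B=\{A\in\mathbb R^{M\times K}:\|A\|\le Z\}.$$
All matrix norms are Frobenius norms. As derived in [1, (5)], the presented features are
$$\hat x_t=x_t-(1-o_t)\,c\,A_{t-\xi}b,\qquad c=\frac1{2\gamma_g},$$
where $b\in\mathbb R^K$ encodes the generators' preference. We put $A_s=A_1$ for $s\le0$. The classifier pays $\mathcal C_t(A_t,A_{t-\xi})$, where
$$\mathcal C_t(A,A')=L_c\big(A^\top x_t-(1-o_t)cA^\top A'b,\;y_t\big)+\gamma_c\|A\|^2 .$$
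The loss $L_c$ is convex and Lipschitz in the scores, and $\gamma_c\ge0$.

### B. Feedback and Policy Regret

The classifier knows all parameters, including $T\ge2$, $0\le\tau<T$, and $0\le\xi\le T$. It sees $\hat x_t$ after committing to $A_t$. It learns $(y_t,o_t)$ at the end of round $t+\tau$, and can then recover $x_t$.

A static model $A$ costs $f_t(A)=\mathcal C_t(A,A)$. The policy regret and its minimax value are
$$\mathrm{Reg}=\sum_{t=1}^T\mathcal C_t(A_t,A_{t-\xi})-\min_{A\in\mathcal H}\sum_{t=1}^Tf_t(A),\qquad R(\mathcal H)=\inf_{\text{classifier}}\ \sup_{z_1,\dots,z_T}\mathbb E\,\mathrm{Reg}.$$
The infimum is over randomized classifiers. Implied constants may depend on $K,X,Z,b,\gamma_c,\gamma_g$, and $L_c$, but not on $M,T,\tau,\xi$, or $\mathcal H$. The notation $\tilde O$ also hides powers of $\ln T$.

### C. The Binary Setting

Our lower bounds use $K=2$, $b=(-1,1)^\top$, $Z=1/\sqrt2$, $X=5$, and any $\gamma_g\ge1/2$, so that $c\le1$. Write the two classes as $y=+1$ and $y=-1$, and let $w$ be the first column of $A$ minus the second. Then $\|w\|\le1$ and $\|A\|^2\ge\|w\|^2/2$, with equality in the latter for $A=(w/2,-w/2)$. A malicious generator presents $x_t+cw_{t-\xi}$.

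The two losses used in [1] become $\ell(y\langle w,\hat x\rangle)$. For the hinge loss (HL), $\ell(s)=(1-s)_+$. For the cross-entropy loss (CEL), $\ell(s)=\ln(1+e^{-s})$. Both are $1$-Lipschitz and satisfy $\ell(-s)-\ell(s)\ge s$ on $[0,1]$. Put $\omega=1$ for HL and $\omega=1/4$ for CEL. Then
$$\ell(cs)\ge\ell(c)+c\,\omega(1-s)\qquad\text{for }s\le1. \tag{1}$$
We call the regularization *weak* if $\gamma_c\gamma_g<\omega$, that is, if $\gamma_c/2<c\,\omega$.

We describe a feasible set by the set $\mathcal W$ of its vectors $w$. Either $\mathcal H=\{(w/2,-w/2):w\in\mathcal W\}$, or $\mathcal H=\mathcal B$ and $\mathcal W$ is the unit ball.

## IV. Lower Bounds against Non-Clairvoyant Data Generators

Throughout this section, we assume the binary setting with weak regularization. We first reduce the problem to a deterministic inequality (Sec. IV-A). We then establish that inequality on a polytope (Sec. IV-B) and on the ball (Sec. IV-C).

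### A. From Observation Lag to Movement Cost

Let $\Delta(v,v')=1-\langle v,v'\rangle$ and
$$\kappa=\frac{c\,\omega-\gamma_c/2}{1+c\,\omega}\in(0,1).$$
An *anchor* is the malicious sample with $x=0$ and $y=+1$. Its loss is $\ell(c\langle w_t,w_{t-\xi}\rangle)$.

A *block stream* has $N$ blocks of $B$ rounds, followed by $T-NB$ anchors. Block $j$ has an independent uniform sign $\sigma_j$, which selects a distribution of normal samples. Given the signs, each round of a block is independently drawn from that distribution with probability $\kappa$, and is an anchor otherwise. Let $g_t(w)$ be the expected loss of $w$ under the normal-sample distribution in force in round $t$.

**Lemma 1.** *On a block stream, for every classifier and every unit vector $w^*\in\mathcal W$ that depends only on the signs,*
$$\mathbb E\,\mathrm{Reg}\ge\kappa\sum_{t\le NB}\mathbb E\big[g_t(w_t)+\Delta(w_t,w_{t-\xi})-g_t(w^*)\big]-\frac\xi2 .$$

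*Proof.* Write $\Delta_t=\Delta(w_t,w_{t-\xi})\ge0$. Since $2\langle v,v'\rangle\le\|v\|^2+\|v'\|^2$, we have
$$\sum_t\|w_t\|^2\ge T-\sum_t\Delta_t-\frac\xi2 .$$
As $\gamma_c<2$, the classifier's regularization cost minus that of $(w^*/2,-w^*/2)$ is at least $-\frac{\gamma_c}2\sum_t\Delta_t-\frac\xi2$. By (1), its excess loss on an anchor is at least $c\,\omega\Delta_t$.

Given the signs, $z_t$ is independent of $(w_t,w_{t-\xi})$. The total coefficient of $\Delta_t$ in expectation is therefore $(1-\kappa)c\,\omega-\gamma_c/2=\kappa$ for $t\le NB$, and it is positive afterwards. ∎

The next lemma applies when the models store $k$ bits, and changing one bit costs more than $L$ steps with the better value can repay.

**Lemma 2.** *Let $\xi\ge1$. For $i\in[k]$ and $\sigma=\pm1$, let $g_{i,\sigma}$ be the expected loss under some distribution of normal samples. Suppose that there are unit vectors $w_a\in\mathcal W$ for $a\in\{\pm1\}^k$, maps $s_i:\mathcal W\to\{\pm1\}$, an integer $L\ge1$, and numbers $h$, $\varepsilon>0$, $\delta\ge0$ such that, for all $i,\sigma,a$,*
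$$g_{i,\sigma}(w_a)\le h-\varepsilon\sigma a_i+\delta, \tag{2}$$
*and, for all $1\le m\le L$ and $v_0,\dots,v_m\in\mathcal W$,*
$$\sum_{l=1}^m\big[g_{i,\sigma}(v_l)+\Delta(v_l,v_{l-1})\big]\ge m\big(h-\varepsilon\sigma s_i(v_0)\big). \tag{3}$$
*Then*
$$R(\mathcal H)\ge\frac{\kappa\varepsilon}4\min\{T,\sqrt{k\xi LT}\}-\delta T-\frac\xi2 .$$

*Proof.* Let $m=\min\{L,\lfloor T/\xi\rfloor\}$, $B=m\xi$, $N=\lfloor T/B\rfloor$, and $k'=\min\{k,N\}$. Assign indices $i_j\in[k']$ to the blocks cyclically, and use the distribution $(i_j,\sigma_j)$ in block $j$.

Each block splits into $\xi$ arithmetic progressions with difference $\xi$ and length $m$. Apply (3) to each progression, taking $v_0$ to be the model $\xi$ rounds before its first round. That model is independent of $\sigma_j$. Hence
$$\sum_{t\le NB}\mathbb E[g_t(w_t)+\Delta_t]\ge NBh.$$

Take $w^*=w_a$, where $a_i$ is the sign of $\sum_{j:i_j=i}\sigma_j$. Here and below, the sign of $0$ is $+1$. A sum of $r$ uniform signs has expected absolute value at least $\sqrt{r/2}$ by Khintchine's inequality, and each $i\le k'$ occurs at least $N/(2k')$ times. By (2),
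$$\sum_{t\le NB}\mathbb E\,g_t(w^*)\le NBh+\delta T-\tfrac12\varepsilon B\sqrt{k'N}.$$
Finally, $NB\ge T/2$ and $B\ge\min\{\xi L,T/2\}$ give $B\sqrt{k'N}\ge\frac12\min\{T,\sqrt{k\xi LT}\}$. Lemma 1 completes the proof. ∎

The feedback delay is handled by the usual blocking argument [14].

**Lemma 3.** *Suppose that $\mathcal W=[-e_1,e_1]$, or that the loss is HL and $\mathcal H=\mathcal B$. Then, for every $\xi\ge0$, we have $R(\mathcal H)\ge\frac\kappa4\sqrt{(\tau+1)T}-\frac\xi2$.*

*Proof.* Take $B=\tau+1$ and $N=\lfloor T/B\rfloor$, with the normal sample $(e_1,\sigma_j)$ in block $j$. No label from a block arrives before its last model is chosen. Thus all its models are independent of $\sigma_j$.

Let $h=(\ell(1)+\ell(-1))/2$. For HL, the average of $g_t(w)$ over $\sigma_j$ equals $h$. On the segment, for either loss, this average at $w_t$ is at least $h-(1-\|w_t\|)\ge h-\Delta_t$. The vector $w^*=\mathrm{sgn}(\sum_j\sigma_j)e_1$ satisfies $\sum_{t\le NB}\mathbb E g_t(w^*)\le NBh-\frac B2\sqrt{N/2}$. Apply Lemma 1 and $NB\ge T/2$. ∎

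### B. General Convex Feasible Sets

*1) Construction:* Put $M'=\min\{M,(T/\xi)^{2/3}\}$. If $M'\ge8$, let $k=\lfloor M'/8\rfloor$ and $n=8k$. Choose a code $\mathrm{enc}:\{\pm1\}^k\to\{\pm1\}^n$ that starts with the message and has minimum distance at least $n/5$. To obtain one, append $7k$ random parities to the message. By Hoeffding's inequality and a union bound, they fail to give distance $7k/4$ with probability at most $2^ke^{-7k/8}<1$. If $M'<8$, use the identity code with $k=n=1$.

Let $w_a=\mathrm{enc}(a)/\sqrt n$, padded with zeros, and let $\mathcal W$ be the convex hull of these vectors. Distribution $(i,\sigma)$ consists of the single normal sample $(e_i/20,\sigma)$.

*2) Regret Analysis:*

**Theorem 1.** *Assume the binary setting with HL or CEL and weak regularization. For every $M\ge1$ and $\xi\ge1$, there is a convex feasible set with*
$$R(\mathcal H)\ge\Omega\Big(\sqrt{(\tau+1)T}+\min\big\{M^{1/4}\sqrt{\xi T},\ \xi^{1/3}T^{2/3}\big\}\Big)-\xi .$$

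*Proof.* Fix $i$, and let $F(w)=\sqrt n\langle w,e_i\rangle\in[-1,1]$. Write $v,v'\in\mathcal W$ as the means of independent random vertices $w_a,w_{a'}$. Distinct vertices have $\Delta\ge2/5$, so
$$\Delta(v,v')\ge\tfrac25\Pr[a_i\ne a_i']=\tfrac15\big(1-F(v)F(v')\big). \tag{4}$$

With $\eta=1/(20\sqrt n)$, we have $g_{i,\sigma}(w)=\ell(\sigma\eta F(w))$. Thus (2) holds with $\delta=0$ and
$$h=\frac{\ell(\eta)+\ell(-\eta)}2,\qquad \varepsilon=\frac{\ell(-\eta)-\ell(\eta)}2\ge\frac\eta2 .$$

To prove (3), let $F_l=F(v_l)$ and $s=s_i(v_0)=\mathrm{sgn}\,F_0$. For $F,F'\in[-1,1]$, both $1-|F|$ and $|F-F'|$ are at most $1-FF'$. By (4),
$$|F_l-s|\le1-|F_0|+\sum_{j=1}^m|F_j-F_{j-1}|\le10\sum_{j=1}^m\Delta(v_j,v_{j-1}).$$
Also, $g_{i,\sigma}(v_l)\ge h-\varepsilon\sigma s-\eta|F_l-s|$. Hence (3) holds whenever $10\eta m\le1$, which allows $L=\lceil\sqrt n\rceil$.

Lemma 2 gives $\Omega(\min\{T/\sqrt n,\ n^{1/4}\sqrt{\xi T}\})-\xi$. Since $M'/8\le n\le M'$, this is the second term of the theorem. When the first term is larger, use the segment of Lemma 3 instead. ∎

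### C. The Frobenius Ball

On the ball, the feasible set no longer confines the classifier to a code, so the samples must do it. We store each bit in a locally decodable code, so that a small change of the model cannot flip it. We then penalize disagreement between two runs of the decoder. A classifier that flips the bit slowly pays this penalty, and one that flips it quickly pays $\Delta$.

*1) Construction:* Let $n=M-1\ge16$. We start with the Reed–Muller code [15].

**Lemma 4.** *There are integers $3\le q\le2^{\sqrt{\log_2n}}$ and $k\ge ne^{-O(\sqrt{\ln n}\ln\ln n)}$ and a code $\mathrm{enc}:\{\pm1\}^k\to\{\pm1\}^n$ with the following property. For each $i$, there is a random tuple $(j_1,\dots,j_q)$ such that $\prod_l\mathrm{enc}(a)_{j_l}=a_i$ for all $a$, and each $j_l$ takes any given value with probability at most $2/n$.*

*Proof.* Let $r=\lfloor\sqrt{\log_2n}\rfloor$, $Q=2^r$, and $q=Q-1$. Choose $I\subseteq\mathbb F_Q$ of size $\lfloor(Q-2)/r\rfloor+1\ge Q/(2r)$. Index the message by $I^r$, so that $k\ge n2^{-2r-1}(2r)^{-r}$.

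Write the message bits as $0$ and $1$, and interpolate them on $I^r$ by a polynomial $P$ of total degree at most $Q-2$. Fix an $\mathbb F_2$-linear map $\phi:\mathbb F_Q\to\mathbb F_2$ with $\phi(1)=1$. List the signs $(-1)^{\phi(P(u))}$ for $u\in\mathbb F_Q^r$. Repeat this list $\lfloor n/Q^r\rfloor$ times, which fills at least half of the $n$ coordinates, and fill the rest with ones.

We have $\sum_{t\in\mathbb F_Q}t^d=0$ for $0\le d\le Q-2$. Therefore $P(i)=\sum_{t\ne0}P(i+tu)$ for every $u$. Choose $u$ uniformly, and query these $q$ points in a uniformly chosen copy. ∎

A *probe* is a function $\psi(\zeta)=\mathbb E(\langle v,\zeta\rangle-\theta)_+$ on $\mathbb R^n$, where $(v,\theta)$ has finite support, $\|v\|\le1$, and $\theta\ge0$. A nonnegative combination of probes with total weight at most one is a probe. Our first probe detects distance from the vertices of the cube, measured by
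$$e(\zeta)=\frac1n\sum_j\big||\zeta_j|-1\big|.$$

**Lemma 5.** *Let $\Lambda\ge1$ and $\Gamma=128\Lambda(2+\log_2n)$. There is a probe $\psi^{\rm cube}$ that is at most $e^{-\Lambda^2/2}$ on $\{\pm1\}^n$ and satisfies*
$$e(\zeta)\le\Gamma\psi^{\rm cube}(\zeta)+1-\|\zeta\|^2/n\qquad\text{whenever }\|\zeta\|^2\le4n/3 .$$

*Proof.* Let $\psi_*$ use $\theta=1$ and a uniform $v\in\{\pm e_j:j\in[n]\}$. For integers $0\le l\le\log_2n$, let $\psi_l$ use $\theta=\Lambda$ and a vector with independent uniform entries $\pm2^{-l/2}$ on a uniformly random set of $2^l$ coordinates. Let $\psi^{\rm cube}$ be the average of these probes. On a vertex, $\psi_*=0$, and Hoeffding's inequality gives $\psi_l\le\int_\Lambda^\infty e^{-s^2/2}ds\le e^{-\Lambda^2/2}$.

Since $\big||\zeta_j|-1\big|\le1-\zeta_j^2+2(\zeta_j^2-1)_+$, it suffices to prove
$$\frac1n\sum_j(\zeta_j^2-1)_+\le64\Lambda\Big(\psi_*(\zeta)+\sum_l\psi_l(\zeta)\Big).$$
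Coordinates with $|\zeta_j|<2\Lambda$ contribute at most $\frac{3\Lambda}n\sum_j(|\zeta_j|-1)_+=6\Lambda\psi_*$.

Split the other coordinates into the sets $I_l=\{j:4\Lambda^22^l\le\zeta_j^2<8\Lambda^22^l\}$. The norm bound gives $u_l:=2^l|I_l|/n\le1$. In particular, $I_l$ is empty for $l>\log_2n$. The random set used by $\psi_l$ meets $I_l$ with probability at least $1-e^{-u_l}\ge u_l/2$. Given such a set, fix one of its coordinates in $I_l$. With probability at least $1/4$, this coordinate contributes at least $2\Lambda$ to $\langle v,\zeta\rangle$ and the others have a nonnegative sum. Thus $\psi_l\ge\Lambda u_l/8$, and $I_l$ contributes at most $8\Lambda^2u_l\le64\Lambda\psi_l$. ∎

Our second probe computes a parity. It is important that its amplitude is only polynomially small in the number of queries.

**Lemma 6.** *Let $p\ge2$, $|\lambda|\le1/(2p^2)$, and $j_1,\dots,j_p\in[n]$, with repetitions allowed. There is a probe $\psi$ that equals $h_p+\lambda\prod_l\zeta_{j_l}$ on $\{\pm1\}^n$, where $h_p$ depends only on $p$. It satisfies $|\psi(\zeta)-\psi(\zeta')|\le\frac1p\sum_l|\zeta_{j_l}-\zeta'_{j_l}|$ everywhere.*

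*Proof.* For $|\nu|\le1$, draw $\chi\in\{\pm1\}^p$ with probability $2^{-p}(1+\nu\prod_l\chi_l)$. Set $v=\frac1p\sum_l\chi_le_{j_l}$ and $\theta=\bar p/p$, where $\bar p=p\bmod2$. The Lipschitz bound is immediate. On a vertex, substituting $\chi_l\zeta_{j_l}$ for $\chi_l$ gives $\psi=h_p+\nu\beta_p\prod_l\zeta_{j_l}$, where
$$\beta_p=\frac1p\,\mathbb E_{\rm uniform}\Big[\Big(\prod_l\chi_l\Big)\Big(\sum_l\chi_l-\bar p\Big)_+\Big].$$
The integer $S=\sum_{l\ge3}\chi_l-\bar p$ is even. The average of $\chi_1\chi_2(S+\chi_1+\chi_2)_+$ over $\chi_1,\chi_2$ is
$$\tfrac14\big[(S+2)_++(S-2)_+-2S_+\big]=\tfrac12\mathbf 1\{S=0\}.$$
On the event $S=0$, the product $\prod_{l\ge3}\chi_l$ is constant. Moreover, $0$ is a most likely value among the $p-1$ values of $S$. Thus $|\beta_p|\ge1/(2p^2)$, and we can take $\nu=\lambda/\beta_p$. ∎

We now combine the probes. Let $[\cdot]$ denote clipping to $[-1,1]$, and put $F_i(\zeta)=\mathbb E\prod_l[\zeta_{j_l}]$, where the tuple is the decoder for bit $i$. Then $F_i(\mathrm{enc}(a))=a_i$ and
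$$|F_i(\zeta)-F_i(\zeta')|\le\frac{2q}n\|\zeta-\zeta'\|_1 . \tag{5}$$

Put $\beta=1/(8q^2)$. Average the probe of Lemma 6 over two independent decoding tuples joined together, and separately over one tuple. This gives probes whose values on the vertices are
$$\psi_i^{\rm con}=h_{2q}-\beta F_i^2,\qquad \psi^{\rm dec}_{i,\sigma}=h_q-\tfrac12\beta\sigma F_i .$$
Each is $(2/n)$-Lipschitz in $\ell_1$. Write $h'=h_{2q}+h_q$. Comparing any $\zeta$ with its nearest vertex, and using (5) and $5\beta q\le1$, we obtain
$$\psi_i^{\rm con}(\zeta)+\psi^{\rm dec}_{i,\sigma}(\zeta)\ge h'-\beta F_i(\zeta)^2-\tfrac12\beta\sigma F_i(\zeta)-5e(\zeta). \tag{6}$$
Take $\Lambda=\sqrt{2\ln(2T)}$ in Lemma 5, and define the probe
$$\Psi_{i,\sigma}=\tfrac12\psi^{\rm cube}+\frac{\psi_i^{\rm con}+\psi^{\rm dec}_{i,\sigma}}{10\Gamma}.$$

It remains to turn this probe into samples. Write a model as $w=(w^0,\rho\zeta)$, with $w^0\in\mathbb R$ and $\rho=\sqrt{3/(4n)}$. Then $\|\zeta\|^2\le4n/3$, and $w_a=(\frac12,\rho\,\mathrm{enc}(a))$ is a unit vector. Distribution $(i,\sigma)$ consists of the following normal samples:

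- With probability $9/20$, take $x=(2,0)$ and $y=+1$.
- With probability $9/20$, take $x=(1,0)$ and $y=-1$.
- With probability $1/10$, draw $(v,\theta)$ from $\Psi_{i,\sigma}$, and take $x=(2+2\min\{\rho\theta,1\},\,-v)$ and $y=+1$.

All these features have norm at most $\sqrt{17}<5$.

*2) Regret Analysis:*

**Theorem 2.** *Assume the binary setting with HL and $\gamma_c\gamma_g<1$. There is an absolute constant $C$ such that, for all $M\ge17$ and $\xi\ge1$,*
$$R(\mathcal B)\ge\Omega\bigg(\sqrt{(\tau+1)T}+\frac{e^{-C\sqrt{\ln M}\ln\ln M}}{\sqrt{\ln T}}\min\Big\{M^{1/8}\sqrt{\xi T},\ \frac T{\sqrt M}\Big\}\bigg)-\xi .$$

*Proof.* The losses of the first two samples add up to $\frac32+|w^0-\frac12|$. Since $\rho\|\zeta\|\le1$, the expected loss of the third equals $\rho\Psi_{i,\sigma}(\zeta)$ when $w^0$ is replaced by $\frac12$. That loss is $4$-Lipschitz in $w^0$. Hence
$$g_{i,\sigma}(w)\ge\tfrac{27}{40}+\tfrac1{20}\big|w^0-\tfrac12\big|+\tfrac\rho{10}\Psi_{i,\sigma}(\zeta), \tag{7}$$
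with equality when $w^0=\frac12$. Evaluating at $w_a$ proves (2) with
$$\varepsilon=\frac{\rho\beta}{200\Gamma},\qquad h=\frac{27}{40}+\frac{\rho h'}{100\Gamma}-2\varepsilon,\qquad\delta=e^{-\Lambda^2/2}=\frac1{2T}.$$

For a general $w$, abbreviate $F=F_i(\zeta)$. By (6) and Lemma 5,
$$\Psi_{i,\sigma}(\zeta)\ge\frac{h'-\beta F^2-\beta\sigma F/2}{10\Gamma}-\frac{1-\|\zeta\|^2/n}{2\Gamma}.$$
Furthermore,
$$1-\frac{\|\zeta\|^2}n=\tfrac43\Big(1-\|w\|^2+(w^0)^2-\tfrac14\Big)\le\tfrac43(1-\|w\|^2)+2\big|w^0-\tfrac12\big|.$$
Substituting into (7), and using $\rho/(20\Gamma)\le1/40$, gives
$$g_{i,\sigma}(w)\ge h+2\varepsilon(1-F^2)-\varepsilon\sigma F-\tfrac12(1-\|w\|^2). \tag{8}$$

Let $w'$ be another model, with value $F'$. By (5), $|F-F'|\le(4q/\sqrt3)\|w-w'\|$. Therefore
$$\Delta(w,w')\ge\tfrac12(1-\|w\|^2)+\tfrac12\|w-w'\|^2\ge\tfrac12(1-\|w\|^2)+\frac{(F-F')^2}{11q^2}. \tag{9}$$

We now verify (3) with $L=\lceil n^{1/4}\rceil$. Let $u_l$ be the value of $F$ at $v_l$, and put $s=s_i(v_0)=\mathrm{sgn}\,u_0$. By (8) and (9), it suffices to show
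$$\varepsilon\sum_{l=1}^m|u_l-s|\le2\varepsilon\sum_{l=1}^m(1-u_l^2)+\frac1{11q^2}\sum_{l=1}^m(u_l-u_{l-1})^2. \tag{10}$$
By symmetry, assume $u_0\ge0$ and $s=1$. If every $u_l\ge-1/2$, then $1-u_l\le2(1-u_l^2)$, and (10) follows. Otherwise the sequence moves by at least $1/2$. The last term of (10) is then at least $1/(44q^2m)$ by the Cauchy–Schwarz inequality, while the left side is at most $2\varepsilon m$. Since $q^2\varepsilon\le1/(1600\sqrt n)$ and $m^2\le4\sqrt n$, we have $88q^2\varepsilon m^2\le1$. Thus (10) holds in this case too.

Lemma 2 and $\delta T=1/2\le\xi/2$ now give
$$R(\mathcal B)\ge\frac{\kappa\varepsilon}4\min\Big\{T,\sqrt{kn^{1/4}\xi T}\Big\}-\xi,\qquad\varepsilon=\Omega\Big(\frac1{q^2\sqrt n\,\ln n\,\sqrt{\ln T}}\Big).$$
Insert the bounds on $q$ and $k$ from Lemma 4, and average with the bound of Lemma 3. ∎

## V. Upper Bounds with Matching Exponents

We return to the general model of Secs. III-A and III-B. The functions $f_t$ need not be convex. Both upper bounds use a rule that selects good models and rarely changes its selection.

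### A. Selecting Models with Few Switches

We first need a dimension-free uniform martingale bound. It follows the method of [18], and we include a proof for completeness.

**Lemma 7.** *Let $z_1,\dots,z_N$, with $N\le T$, be random samples adapted to a filtration $(\mathcal G_i)_{i\ge0}$ on a finite probability space. For every finite $\mathcal N\subseteq\mathcal B$,*
$$\mathbb E\max_{A\in\mathcal N}\sum_{i=1}^N\big(\mathbb E[f_i(A)\mid\mathcal G_{i-1}]-f_i(A)\big)=\tilde O(\sqrt N).$$

*Proof.* Using fresh randomness, draw $z_i'$ from the conditional law of $z_i$ given $\mathcal G_{i-1}$. By Jensen's inequality, it suffices to bound $\mathbb E\max_A\sum_iY_i(A)$, where $Y_i(A)$ is the loss of the static model $A$ on $z_i'$ minus its loss on $z_i$.

Each of the $K$ scores of $A$ has the form $\langle u,\varphi(z)\rangle$. Here $\varphi(z)=(x,1-o)/\sqrt{X^2+1}$ has norm at most one, and $u$ depends only on $A$ and has norm at most a constant $C_0$.

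For an integer level $l\ge0$, put $\alpha=2^{-l}C_0$ and approximate $u$ as follows. Start with $\hat u=0$ and process the pairs $\{z_i,z_i'\}$ in turn. While a member $z$ of the current pair has $|\langle u-\hat u,\varphi(z)\rangle|>\alpha$, add $\pm\alpha\varphi(z)$ to $\hat u$, with the sign of that error. Each update reduces $\|u-\hat u\|^2$ by at least $\alpha^2$. There are thus at most $4^l$ updates, and none at level $0$.

A *record* lists, for each score and each update, the index $i$, the sign, and the member used. Members are identified through a fixed total order on samples. There are at most $(4N+1)^{K4^l}$ records at level $l$. A record defines an estimate of $Y_i$ by using the vectors $\hat u$ obtained after pair $i$. The record generated by $A$ estimates every $Y_i(A)$ within $O(2^{-l})$.

For a fixed record, these vectors depend only on the unordered pairs up to $i$. Exchanging $z_i$ and $z_i'$ therefore negates the estimate of $Y_i$. Fix two records, at levels $l$ and $l-1$, and truncate the difference of their estimates to $[-C_12^{-l},C_12^{-l}]$. As $z_i$ and $z_i'$ are exchangeable given $\mathcal G_{i-1}$ and the earlier copies, this gives a martingale difference sequence. For a large enough constant $C_1$, the truncation has no effect on two records generated by the same $A$.

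By Azuma's inequality and a union bound, the expected maximum of these martingale sums over all pairs of records is
$$O\Big(2^{-l}\sqrt{NK4^l\ln(4N+1)}\Big)=O\big(\sqrt{N\ln(4N+1)}\big).$$
Sum over $1\le l\le\lceil\log_2N\rceil$. The level-$0$ term has mean zero, and the remaining approximation error totals $O(1)$. ∎

Fix an integer $B$ with $\max\{1,\tau\}\le B\le T$. Divide time into $N=\lceil T/B\rceil$ blocks of length $B$, the last possibly shorter. Write $f_{n,j}$ for the function $f_t$ at position $j$ of block $n$.

**Lemma 8.** *Let a finite set $\mathcal N\subseteq\mathcal H$ be partitioned into $J$ groups. Fix $\lambda_1,\dots,\lambda_B\in[0,1]$ and $p_1,p_2\ge0$. There is a randomized rule that selects $W_0,\dots,W_N\in\mathcal N$, with $W_n$ available before block $n$, such that for every data sequence*
$$\begin{aligned}&\mathbb E\Big[\sum_{n,j}\big((1-\lambda_j)f_{n,j}(W_{n-1})+\lambda_jf_{n,j}(W_n)\big)+p_1S_1+p_2S_2\Big]-\min_{A\in\mathcal N}\sum_tf_t(A)\\&\qquad\le\tilde O(\sqrt{BT})+p_1\min\big\{N,\sqrt{N\ln|\mathcal N|}\big\}+p_2\sqrt{N\ln J}.\end{aligned}$$
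*Here $S_1$ counts the changes of $W_n$, and $S_2$ counts the changes of its group.*

*Proof.* Round the features to a finite $1/T$-net, which changes the left side by $O(1)$. Allow $W_n$ to depend only on the rounded samples of blocks $1,\dots,n-2$. These are known in time because $B\ge\tau$. We obtain a finite zero-sum game. By the minimax theorem, it suffices to prove the bound on average under an arbitrary known distribution of data sequences.

Let $A^*$ be a minimizer over $\mathcal N$. Let $\mathcal F_n$ be generated by the first $n$ blocks, and be trivial for $n\le0$. Let $\mu_n$ be the law of $A^*$ given $\mathcal F_{n-2}$.

Couple $\mu_{n-1}$ and $\mu_n$ by matching as much mass as possible at identical models, then within groups, and then arbitrarily. Draw $W_0$ from $\mu_0$, and draw $W_n$ from this coupling given $W_{n-1}$. Given all the data, $W_n$ has law $\mu_n$, and it differs from $W_{n-1}$ with probability $\mathrm{TV}(\mu_n,\mu_{n-1})$. The corresponding identity holds for the groups.

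The sum $\sum_n\mathbb E\,\mathrm{KL}(\mu_n\|\mu_{n-1})$ is at most the entropy of $A^*$. Pinsker's inequality and the Cauchy–Schwarz inequality give $\mathbb ES_1\le\sqrt{N\ln|\mathcal N|}$. In the same way, $\mathbb ES_2\le\sqrt{N\ln J}$. Trivially, $S_1\le N$.

Put $\bar f_{n,j}(A)=\mathbb E[f_{n,j}(A)\mid\mathcal F_{n-2}]$. Then $\mathbb Ef_{n,j}(W_n)=\mathbb E\bar f_{n,j}(A^*)$. For fixed $j$, apply Lemma 7 separately to the even and odd blocks. This gives
$$\sum_n\mathbb E\big[f_{n,j}(W_n)-f_{n,j}(A^*)\big]=\tilde O(\sqrt N).$$
For $W_{n-1}$, use $\mathcal F_{n-3}$ and the residues modulo three. Summing over $j$ gives $\tilde O(B\sqrt N)=\tilde O(\sqrt{BT})$. ∎

### B. General Convex Feasible Sets

*1) Algorithm Design:* Let $\mathcal N$ be a $1/T$-net of $\mathcal H$ with $\ln|\mathcal N|=O(M\ln T)$, forming a single group. Set
$$B=\max\big\{1,\ \tau,\ \lceil\min\{\xi\sqrt M,\ \xi^{2/3}T^{1/3}\}\rceil\big\}.$$
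Apply Lemma 8 with $\lambda_j=1$, $p_2=0$, and $p_1$ a large constant multiple of $\xi$. Deploy $W_n$ throughout block $n$.

*2) Performance Analysis:*

**Theorem 3.** *In the model of Secs. III-A and III-B, for every feasible set and every $\xi\ge0$,*
$$R(\mathcal H)=\tilde O\Big(\sqrt{(\tau+1)T}+\min\big\{M^{1/4}\sqrt{\xi T},\ \xi^{1/3}T^{2/3}\big\}\Big).$$

*Proof.* Each $f_t$ is $O(1)$-Lipschitz on $\mathcal B$, so passing to the net costs $O(1)$. Each switch makes $A_t\ne A_{t-\xi}$ in at most $\xi$ rounds, so $p_1$ covers its cost. By Lemma 8, the regret is
$$\tilde O\Big(\sqrt{BT}+\xi\min\big\{T/B,\sqrt{TM/B}\big\}\Big).$$
The second term is at most $\sqrt{BT}$ if $B\ge\xi\sqrt M$ or $B\ge\xi^{2/3}T^{1/3}$. Substituting $B$ proves the theorem. ∎

### C. The Frobenius Ball

On the ball, the classifier can replace most switches by gradual transitions. We need a path along which the scores nearly interpolate and the lag has no first-order effect.

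**Lemma 9.** *Let $M\ge3K$, and let $W,W'\in\mathcal B$ have the same Gram matrix $\Sigma=W^\top W=W'^\top W'$. There is a random $Z$-Lipschitz path $P:[0,\pi]\to\mathcal B$ from $W$ to $W'$ such that $P^\top P=\Sigma$, and $P^\top\dot P=0$ on $(0,\pi)$. For every fixed $x$ and $\theta$, with $\lambda=(1-\cos\theta)/2$,*
$$\mathbb E\big\|\big(P(\theta)-(1-\lambda)W-\lambda W'\big)^\top x\big\|\le Z\|x\|\sqrt{3/M}.$$

*Proof.* Put $S=(W+W')/2$ and $D=(W'-W)/2$. Equality of the Gram matrices gives $D^\top S=-S^\top D$. Let $D^+$ be the pseudoinverse of $D$, and let $\Pi=DD^+$ be the projection onto its range. The matrix
$$G=(D^+)^\top D^\top S\,D^+$$
is antisymmetric, and its range lies in that of $D$. Since $D^\top SD^+D=-S^\top DD^+D=D^\top S$, we have $GD=\Pi S$.

The orthogonal complement of the columns of $W$ and $W'$ has dimension at least $M-2K\ge\max\{K,M/3\}$. Let $U$ be a uniformly random isometry from the range of $D$ into this complement. For $0<\theta<\pi$, define
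$$O_\theta=\exp\big(G\ln\tan(\theta/2)\big),\qquad P(\theta)=S-\cos\theta\,D+\sin\theta\,UO_\theta D .$$
The matrix $O_\theta$ is orthogonal and preserves the range of $D$. Thus $P$ extends continuously to $P(0)=W$ and $P(\pi)=W'$. Differentiation gives
$$\dot P=\sin\theta\,D+UO_\theta(\cos\theta\,D+\Pi S).$$
It follows that $P^\top\dot P=\sin\theta\,(S^\top D+D^\top S)=0$, so $P^\top P$ is constant. Since $\mathrm{tr}(D^\top S)=0$,
$$\|\dot P\|^2=\|D\|^2+\|\Pi S\|^2\le\mathrm{tr}\,\Sigma\le Z^2.$$
Finally, $S-\cos\theta\,D=(1-\lambda)W+\lambda W'$, and $\mathbb E\langle Uv,x\rangle^2\le3\|v\|^2\|x\|^2/M$ for every fixed $v$ in the range of $D$. Summing over the columns of $O_\theta D$ gives the last claim. ∎

*1) Algorithm Design:* Assume $M\ge3K$ and $\xi\ge1$. Every $A\in\mathcal B$ factors as $VY$, where $V$ has $K$ orthonormal columns and $Y$ is a $K\times K$ matrix with $\|Y\|\le Z$. Take a $1/T$-net inside each of these two sets. Let $\mathcal N$ consist of the products, grouped by Gram matrix. It is an $O(1/T)$-net of $\mathcal B$ with
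$$\ln|\mathcal N|=O(M\ln T),\qquad\ln J=O(\ln T).$$
Apply Lemma 8 with
$$B=\max\big\{\tau,\ \lceil\min\{\xi M^{1/4},\ \xi^{4/5}T^{1/5}\}\rceil\big\},\qquad\lambda_j=\frac{1-\cos(\pi j/B)}2,$$
$$p_1=C_2\Big(\frac B{\sqrt M}+\frac{\xi^2}B\Big),\qquad p_2=C_2B,$$
where $C_2$ is a large constant. Note that $\xi\le B\le T$. In block $n$, proceed as follows.

1. If $W_n=W_{n-1}$, deploy $W_n$ throughout.
2. If they differ but have the same Gram matrix, draw a fresh path from Lemma 9 and deploy $P(\pi j/B)$ at position $j$.
3. Otherwise, *jump* to $W_n$ and deploy it throughout.

*2) Performance Analysis:*

**Theorem 4.** *In the model of Secs. III-A and III-B, for every $M$ and every $\xi\ge0$,*
$$R(\mathcal B)=\tilde O\Big(\sqrt{(\tau+1)T}+\min\big\{M^{1/8}\sqrt{\xi T},\ \xi^{2/5}T^{3/5}\big\}\Big).$$

*Proof.* If $\xi=0$ or $M<3K$, use Theorem 3. Otherwise, we compare the cost of the algorithm with the left side of Lemma 8. A jump block and its successor have excess cost $O(B)$, which $p_2$ covers.

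Consider any other round $t$, at position $j$ of block $n$, and let $t'=\max\{t-\xi,1\}$. Since $B\ge\xi$, the models between $t'$ and $t$ lie on a $(\pi Z/B)$-Lipschitz curve $A(s)$ with $A^\top\dot A=0$ almost everywhere. Therefore
$$\big\|A_t^\top(A_t-A_{t-\xi})\big\|=\Big\|\int_{t'}^t\big(A(t)-A(s)\big)^\top\dot A(s)\,ds\Big\|\le\frac12\Big(\frac{\pi Z\xi}B\Big)^2 .$$

The models $A_t$, $W_{n-1}$, and $W_n$ share a Gram matrix, and hence a regularization cost. By Lemma 9, the actual score vector is within $O(M^{-1/2}+\xi^2/B^2)$, in expectation, of the $\lambda_j$-mixture of the static score vectors of $W_{n-1}$ and $W_n$. The loss is convex and Lipschitz. Thus, given the selections,
$$\mathbb E\,\mathcal C_t(A_t,A_{t-\xi})\le(1-\lambda_j)f_t(W_{n-1})+\lambda_jf_t(W_n)+O\big(M^{-1/2}+\xi^2/B^2\big).$$
The error term is present only in a transition block or its successor, so $p_1$ covers it. Lemma 8 now bounds the regret by
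$$\tilde O\bigg(\sqrt{BT}+\frac B{\sqrt M}\sqrt{\frac{TM}B}+\frac{\xi^2}B\min\Big\{\frac TB,\sqrt{\frac{TM}B}\Big\}+B\sqrt{\frac TB}\bigg).$$
The second and fourth terms equal $\sqrt{BT}$. The third is at most $\sqrt{BT}$ if $B\ge\xi M^{1/4}$ or $B\ge\xi^{4/5}T^{1/5}$. Substituting $B$ proves the theorem. ∎

## VI. Implications for the ROLC Algorithms

All our hard instances satisfy the hypotheses of [1, Theorem 1]. Once $\hat x_t$ is fixed, the cost is convex and $O(1)$-Lipschitz in the model. Thus `ROLC-NC` has regret $O(\sqrt{(\tau+1)T})$ on them in the sense of that theorem. Theorems 1 and 2 show that no algorithm has the same guarantee for policy regret.

For HL, the following standard observation, in the spirit of [8], shows that our condition on the regularization cannot be relaxed.

**Proposition 1.** *In the binary setting with HL and $\gamma_c\gamma_g\ge1$, every feasible set has $R(\mathcal H)=O(\sqrt{(\tau+\xi+1)T})$.*

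*Proof.* For a malicious sample with $y=+1$,
$$f_t(A)=\max\big\{\gamma_c\|A\|^2,\ 1-\langle w,x_t\rangle+\gamma_c\|A\|^2-c\|w\|^2\big\}.$$
This is convex because $\gamma_c\ge2c$. The costs of all other samples are convex for every $\gamma_c\ge0$.

Run `ROLC-C`, recovering $x_t$ with $A_{t-\xi}$ in place of $A_t$. This is projected subgradient descent on the functions $f_t$ with delay $\tau$. With step size $\eta$, its regret on these functions is $O(1/\eta+\eta(\tau+1)T)$ by [1, proof of Theorem 2]. The lag adds $O(\eta\xi T)$, since $\|A_t-A_{t-\xi}\|=O(\eta\xi)$. Take $\eta=((\tau+\xi+1)T)^{-1/2}$. ∎

**Corollary 1.** *Assume the binary setting with HL and $\gamma_c\gamma_g<1$. Fix $\nu>0$ and let $1\le\xi\le T^{1-\nu}$. As $T\to\infty$,*
$$\sup_{M,\mathcal H}R(\mathcal H)=\tilde\Theta\big(\sqrt{(\tau+1)T}+\xi^{1/3}T^{2/3}\big),$$
$$\sup_MR(\mathcal B)=T^{\pm o(1)}\big(\sqrt{(\tau+1)T}+\xi^{2/5}T^{3/5}\big).$$
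*For $\xi=0$, both quantities are $\tilde\Theta(\sqrt{(\tau+1)T})$.*

*Proof.* The upper bounds are Theorems 3 and 4. For the lower bounds, take $M=\lceil(T/\xi)^{2/3}\rceil$ in Theorem 1 and $M=\lceil(T/\xi)^{4/5}\rceil$ in Theorem 2. The term $-\xi$ is negligible because $T/\xi\ge T^\nu$. For $\xi=0$, use Lemma 3. ∎

## VII. Conclusion

We have determined how far the guarantee of [1] for non-clairvoyant generators can be carried over to policy regret. For the weakly regularized binary hinge loss with fixed feedback delay, one round of lag raises the dimension-free exponent from $1/2$ to $3/5$ on the ball, and to $2/3$ on the worst convex feasible set. A $\sqrt T$ rate returns exactly at the convexity threshold $\gamma_c\gamma_g=1$.

The separation concerns the surrogate cost rather than classification accuracy. It uses a number of features that grows with $T$, and malicious generators whose true class is the preferred one. Several questions remain open: the exponent for the cross-entropy loss on the ball, the removal of the factor $T^{o(1)}$, and the rates when the generator's type is never disclosed.
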